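# Group Variable Selection in Contaminated Laplace Mixture Regression: The Outlier Threshold and a Statistical Query Barrier below It

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplace errors are used in mixture regression to resist outliers. We ask how many outliers variable selection can survive, and at what computational cost. We assume standard Gaussian covariates, no intercepts, mixing weights at least a small number $\pi$, error standard deviations at most $\sigma$, and active groups of norm greater than $2\Delta$, where $\Delta\le\sigma\le\pi^{-1/10}\Delta$. Up to constant factors, the largest tolerable contamination in total variation is $\varepsilon_*=\pi\Delta^2/(\sigma^2L)$, where $L=\log(1/\pi)$.

Our main result is that efficient statistical query algorithms cannot approach this threshold. At contamination $\varepsilon_*\pi^\delta$, with $C\log L/L\le\delta\le c$, they need $\pi^{-c/\sqrt\delta}$ queries or accuracy $\pi^{c/\sqrt\delta}$. This holds even if there are only two groups and only responses are corrupted. The cost is thus superpolynomial whenever $\delta\to0$, although polynomially many observations suffice. For the same range of $\delta$ we give an algorithm whose running time has exponent $O(\delta^{-1}\log(1/\delta))$.

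## Keywords

Robust Mixture Regression, Laplace Distribution, Group Variable Selection, Statistical Queries

## 1. Introduction

Mixture regression describes a population made of several subpopulations, each with its own regression function [1]. Khalili and Chen [2] selected variables in each component by penalization, and Song, Yao and Xing [3] used Laplace errors to reduce the effect of outliers. Wang and Ye [4] combined the two ideas with a sparse group penalty. Their motivation is that outliers can destroy the mixture structure, but their theory concerns a local maximizer under an uncontaminated model.

Computation has been studied mainly for uncontaminated data with Gaussian covariates and errors. The dependence on the number of components was reduced to subexponential in [5] and to quasi-polynomial in [6]. Polynomial algorithms were found for density estimation at constant noise level in [7], and for density estimation at every noise level and noiseless recovery in [8]. For location mixtures, [9] showed that the slow Fourier decay of the Laplace law removes the usual separation requirement.

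These results do not say how many outliers an efficient method can tolerate. List-decodable regression [10] allows outliers, but the exponent of its running time is polynomial in $1/\pi$. The lower bound for that problem [11] needs the outliers to outnumber the component being sought. For a single Gaussian, [12] gives evidence that efficient methods lose a logarithmic factor.

We show that mixture regression has a computational barrier even when the outliers are far fewer than the members of the smallest component. The gap between this barrier and the statistical threshold exceeds every power of $\log(1/\pi)$. The reason is that small changes in the weights of the other components cancel the low-order moments of a hidden component. Very few outliers are then needed to cancel many further moments. We also find the threshold up to constants, and give an algorithm that shows how the cost grows as the threshold is approached. All results are under conditions A1–A3 below, which include Gaussian covariates and no intercepts.

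Several tools come from earlier work:

- Moment correction by a polynomial on an interval is from [12].
- Fourier statistics of residuals appear in [5], and the recursive compression of moment tensors is from [13] and [7].
- Reweighting under moment constraints follows [14] [15].
- Refining and pruning a list is used in [6] [8] [16], and random tensor contraction in [16].

The new ingredients are the cancellation by reweighting in Sections 3 and 4, and the passage from low-order tensors to a nearly bounded high-order test in Section 5.

Section 2 sets up the problem. Section 3 finds the threshold, Section 4 proves the lower bound, and Section 5 gives the algorithm. Section 6 states what remains open.

## 2. Model Overview

### 2.1. Contaminated Mixture Regression with Laplace Errors

The conditional density of $y$ given $x\in\mathbb R^p$ is

$$\sum_{j=1}^g\frac{\pi_j}{\sqrt2\,\sigma_j}\exp\Big(-\frac{\sqrt2\,|y-x^{\mathrm T}\beta_j|}{\sigma_j}\Big).\tag{1}$$

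We call the $\beta_j$ slopes. *Contamination $\varepsilon$* means that the observations are independent draws from an arbitrary law within total variation distance $\varepsilon$ of the law of $(x,y)$.

### 2.2. Group Variable Selection

A family of groups $G\subset\{1,\dots,p\}$ is given, and $\beta^{[G]}$ denotes the corresponding subvector. Groups may overlap. Including singletons in the family gives selection within groups. The *pattern* of $\beta$ is $\{G:\beta^{[G]}\ne0\}$, and the *selection problem* is to output the set of patterns of $\beta_1,\dots,\beta_g$.

We assume the following, with $\pi,\sigma,\Delta$ and $B\ge\Delta$ known and $g$ unknown.

**A1.** $x\sim N(0,I_p)$, and $\pi_j\ge\pi$, $\sigma_j\le\sigma$, $\|\beta_j\|\le B$ for all $j$.

**A2.** Each $\beta_j^{[G]}$ is zero or has norm greater than $2\Delta$.

**A3.** $\pi$ is below a small absolute constant, and $\Delta\le\sigma\le\pi^{-1/10}\Delta$.

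A *$\Delta$-cover* is a list at Hausdorff distance at most $\Delta$ from the set of slopes. It solves the selection problem: for each listed vector, keep the groups of norm greater than $\Delta$.

Put $L=\log(1/\pi)$ and $\varepsilon_*=\pi\Delta^2/(\sigma^2L)$, so that $\varepsilon_*\ge\pi^{6/5}/L$. Below the threshold we write

$$\varepsilon=\varepsilon_*\pi^\delta,\qquad C_0\frac{\log L}{L}\le\delta\le c_0,\tag{2}$$

where $C_0$ is a large and $c_0$ a small absolute constant.

### 2.3. Computation and Notation

A *statistical query (SQ) algorithm* [17] with tolerance $\tau$ adaptively chooses functions $\chi(x,y)\in[-1,1]$. For each it receives the mean under the contaminated law, with an arbitrary error of at most $\tau$. Estimating one such mean takes about $\tau^{-2}$ observations. Running times count real operations. Eigenvectors and semidefinite programs are computed to an accuracy that affects only constants.

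The letters $c,C$ denote absolute positive constants. "With high probability" means with probability tending to one as $\pi\to0$, uniformly in the other parameters. The $h_k$ are the orthonormal Hermite polynomials. For a polynomial $P$ of degree $d$ in Gaussian variables, hypercontractivity [18] and Hölder's inequality give

$$\|P\|_r\le(r-1)^{d/2}\|P\|_2\quad(r\ge2),\qquad\|P\|_2\le3^d\|P\|_1.\tag{3}$$

Let $f$ be the Laplace density with variance $\sigma^2$, and write $f_\beta=f(y-x^{\mathrm T}\beta)$. The Fourier transform of $f$ is $\varphi(t)=(1+\sigma^2t^2/2)^{-1}$, and $\varphi_j$ is defined likewise with $\sigma_j$. For functions of $(x,y)$, put $\|F\|_{L^1}=E_x\int|F|\,dy$.

The *mass* of a function of $t$ is the total variation norm of the measure having that Fourier transform. Mass is submultiplicative and invariant under dilation. The function $t^2\varphi=2(1-\varphi)/\sigma^2$ has mass at most $4/\sigma^2$, and $t^ne^{-t^2/2}$ has mass at most $\sqrt{n!}$.

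## 3. The Outlier Threshold

### 3.1. A Test for Candidate Slopes

Under (1),

$$H_t(\xi):=E\,e^{it(y-x^{\mathrm T}\xi)}=\sum_j\pi_j\varphi_j(t)\,e^{-t^2\|\beta_j-\xi\|^2/2}.\tag{4}$$

**Lemma 1.** *Let $\rho\ge\Delta/3$, $0<\gamma\le1$ and $\pi^2\le\varepsilon\le\varepsilon_*\pi^{2\gamma^2}/140$. From a finite set $\mathcal C$ and $C\varepsilon^{-2}\log(2|\mathcal C|/\alpha)$ observations, one can compute in polynomial time a subset of $\mathcal C$ for which the following holds with probability $1-\alpha$. It has at most $g$ points, each within $\rho$ of a slope. Every slope within $\gamma\rho$ of $\mathcal C$ is within $3\rho$ of it.*

**Proof.** Take $t=2\sqrt L/\rho$, so that $\pi_j\varphi_j(t)\ge\varepsilon_*/19$. If $\xi$ is within $\gamma\rho$ of a slope, then $H_t(\xi)>7\varepsilon$. If it is farther than $\rho$ from all slopes, then $H_t(\xi)\le\pi^2\le\varepsilon$. By Hoeffding's inequality, the sample mean of $\cos(t(y-x^{\mathrm T}\xi))$ is within $3\varepsilon$ of $H_t(\xi)$ throughout $\mathcal C$. Among the points where it exceeds $4\varepsilon$, take a maximal subset with pairwise distances greater than $2\rho$. ∎

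### 3.2. Cancellation by Reweighting

For an integer $1\le m\le3c_0L$, set

$$\lambda=\sqrt{L/m},\qquad D=\lceil me^{\lambda^2/32}\rceil,\qquad b=6\Delta,\qquad g_0=\lfloor1/(2\pi)\rfloor.$$

Since $c_0$ is small, $\lambda$ is large, and

$$4\lambda L\le D\le\pi^{-1/20},\qquad9^m\binom{D+m}{m}\le(36e)^me^{L/32}\le\pi^{-1/16}.\tag{5}$$

A standard Gaussian vector in $\mathbb R^D$ has norm in $[\sqrt D/2,2\sqrt D]$, except with probability $2e^{-0.3D}$. So with high probability any $2/\pi$ such vectors all have norms in this range.

**Lemma 2.** *Let $p\le2D$, and let $S$ be diagonal with entries in $[0,20b/\sqrt D]$. Let $V',V_1,\dots,V_{g_0}\sim N(0,I_p)$ and a random vector $V$ be independent. Suppose that $K=K(V,V')$ satisfies $E_{V'}K=1$ and $\|K\|_4\le\pi^{-1/16}$, and let $v\in\mathbb R^p$ be a function of $V$. Put $F_0=g_0^{-1}\sum_jf_{SV_j}$. With high probability there is a mixture $F_1$ of $f_v$ and the $f_{SV_j}$, with all weights at least $\pi$, such that*

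$$\big\|F_1-F_0-\pi\big(f_v-E_{V'}[Kf_{SV'}]\big)\big\|_{L^1}\le\pi^{7/5}.\tag{6}$$

**Proof.** Let $K^{(j)}=K(V,V_j)$, with average $\bar K$. Give $f_v$ weight $\pi$, and give $f_{SV_j}$ weight $\{1-\pi(K^{(j)}-\bar K+1)\}/g_0$. The weights sum to one. By Markov's inequality, $\max_j|K^{(j)}|\le\pi^{-1/2}$ with high probability, and then all weights are at least $\pi$.

The function in (6) equals $\pi(\bar K-1)F_0-\pi Z$, where
$$Z=g_0^{-1}\sum_jK^{(j)}f_{SV_j}-E_{V'}[Kf_{SV'}].$$
We have $E|\bar K-1|\le\|K\|_2/\sqrt{g_0}$. Moreover,
$$\|Z\|_{L^1}^2\le E_x\int\frac{Z^2}{f(y)}dy,\qquad E_x\int\frac{f_\beta^2}{f(y)}dy\le E_xe^{\sqrt2|x^{\mathrm T}\beta|/\sigma}\le2e^{\|\beta\|^2/\sigma^2}.$$
Given $V$, the function $Z$ is an average of independent centered terms. Since $b\le6\sigma$ and $D$ is large,
$$E\|Z\|_{L^1}^2\le2g_0^{-1}E\big[K^2e^{\|SV'\|^2/\sigma^2}\big]\le C\|K\|_4^2/g_0.$$
The expected norm in (6) is therefore at most $C\pi^{23/16}$, and Markov's inequality applies. ∎

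We use the kernels $K_n(V,V')=\sum_{|\nu|\le n}h_\nu(V)h_\nu(V')$ on $\mathbb R^D$, where $h_\nu$ is the product Hermite basis. They project onto polynomials of degree at most $n$. Thus, for a unit vector $a$,

$$E_{V'}\big[K_n(V,V')e^{i\omega a^{\mathrm T}V'}\big]=\sum_{k\le n}h_k(a^{\mathrm T}V)\,e^{-\omega^2/2}\frac{(i\omega)^k}{\sqrt{k!}}.\tag{7}$$

For $V=0$ and $n=2M$, this equals $1-R_M(\omega^2/2)$, where

$$R_M(u)=P(\mathrm{Poisson}(u)>M)=\frac{u^{M+1}}{M!}\int_0^1s^Me^{-su}ds.\tag{8}$$

We have $\|K_m\|_2^2=\binom{D+m}m$. Also $\|K_{2M}(0,\cdot)\|_2^2\le\binom{D+M}M$, because $|h_k(0)|\le1$ and $h_k(0)=0$ for odd $k$.

### 3.3. Order of the Threshold

**Theorem 1.** *Assume A1–A3.*

1) *If $\varepsilon\le c\varepsilon_*$, exhaustive search finds a $\Delta$-cover with probability $0.9$ from $C\varepsilon_*^{-2}p\log(BL/\Delta)$ observations.*

2) *If $\varepsilon\ge C\varepsilon_*$, no procedure solves the selection problem with probability greater than $1/2$ in every model, whatever the sample size. This holds already for one group, some $p\le CL$, and $B=12\Delta$.*

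**Proof.** For 1), take $\varepsilon=c\varepsilon_*$. Apply Lemma 1 with $\rho=\Delta/3$, $\gamma=L^{-1/2}$ and a $\gamma\rho$-net of the ball of radius $B$.

For 2), take $m=\lceil2c_0L\rceil$, $p=D$, $S=bI/\sqrt D$, $v=0$ and
$$K=m^{-1}\sum_{M=m}^{2m-1}K_{2M}(0,V').$$
This polynomial has degree at most $4m$, and $\|K\|_2^2\le\binom{D+2m}{2m}\le\binom{D+m}m^2$. By (3) and (5), Lemma 2 applies. With high probability every slope of $F_0$ has norm in $[3\Delta,12\Delta]$, whereas $F_1$ also has the slope zero. The two models therefore have different sets of patterns.

Fix $x$, and put $\omega=bt\|x\|/\sqrt D$ and $\bar R=m^{-1}\sum_{M=m}^{2m-1}R_M$. The Fourier transform in $y$ of $f_0-E_{V'}[Kf_{SV'}]$ is
$$\omega^2\varphi(t)\,Q(\omega),\qquad Q(\omega)=\bar R(\omega^2/2)/\omega^2.$$
The second factorial moment gives $\bar R(u)\le R_m(u)\le\min(u^2/m^2,1)$. Also
$$0\le u\bar R'(u)=m^{-1}\sum_{M=m}^{2m-1}(M+1)P(\mathrm{Poisson}(u)=M+1)\le2R_m(u).$$
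Hence $\int Q^2\le Cm^{-3/2}$ and $\int Q'^2\le Cm^{-5/2}$. The Carlson–Beurling inequality bounds the mass of $Q$ by $C(\int Q^2\int Q'^2)^{1/4}\le C/m$. Averaging over $x$ and using (6),
$$\|F_1-F_0\|_{L^1}\le\frac{C\pi b^2}{\sigma^2m}+\pi^{7/5}\le C\varepsilon_*.$$
So one law is an admissible contamination of both models. ∎

## 4. Statistical Query Lower Bound

The next lemma prescribes a high-order Hermite coefficient by a function with very small integral.

**Lemma 3.** *Let $n=\lfloor m\lambda/10\rfloor$ and $\zeta\sim N(0,1)$. For $m<k\le n$ there is a function $e_k$ with*
$$E[e_k(\zeta)h_l(\zeta)]=\mathbf 1_{\{l=k\}}\quad(l\le n),\qquad E|e_k(\zeta)|\le2Le^{-k},\qquad\sup|e_k|\le L^2e^{L/2}.$$

**Proof.** Let $P$ have degree at most $n$, with $|P|\le1$ on $I=[-\sqrt L,\sqrt L]$. Bernstein's growth inequality gives, for complex $z$,
$$|P(z)|\le\Big(|z|/\sqrt L+\sqrt{1+|z|^2/L}\Big)^n\le e^{a|z|},\qquad a=n/\sqrt L\le\sqrt m/10.$$
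Put $P_k=E[P(\zeta)h_k(\zeta)]$. Then $\sum_kP_kz^k/\sqrt{k!}=EP(\zeta+z)$ has modulus at most $2e^{a^2/2+a|z|}$. Cauchy's estimate on $|z|=k/a$ yields, for $k>m$,
$$|P_k|\le2e^{a^2/2}(ea/\sqrt k)^k\le2e^{-k}.$$

Let $\|\cdot\|_I$ be the $L^2$ norm for the uniform probability on $I$. The Legendre expansion shows that $\sup_I|P|\le(n+1)\|P\|_I$ for every $P$ of degree at most $n$. So the functional $P\mapsto P_k$ is represented by a polynomial $r_k$ of degree at most $n$ with $\|r_k\|_I\le2(n+1)e^{-k}$. Take $e_k=r_k\mathbf 1_I/(2\sqrt L\,\phi)$, where $\phi$ is the standard normal density. The bounds follow from $n+1\le L$. ∎

**Theorem 2.** *Assume A3 and (2). There are a dimension $p\le1/\pi$ and two disjoint groups with the following property. No SQ algorithm with tolerance $\pi^{c/\sqrt\delta}$ and at most $\pi^{-c/\sqrt\delta}$ queries solves the selection problem with probability $2/3$ in every model satisfying A1 and A2 with $B=300\Delta$. This holds even if all $\sigma_j=\sigma$ and the contamination leaves the law of $x$ unchanged.*

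**Proof.** Take $m=\lceil2\delta L\rceil$, so that $\lambda\ge(3\delta)^{-1/2}$. Let $p=2D$, and split $x=(x_1,x_2)$ into two groups of size $D$.

*Step 1: two models.* Let $V\sim N(0,I_D)$, write $V'=(V'_1,V'_2)$, and set
$$SV'=\frac{(20bV_1',\,bV_2')}{\sqrt D},\qquad v=\frac{(20bV,\,0)}{\sqrt D},\qquad K=K_m(V,V_1')\,K_{2m}(0,V_2').$$
The polynomial $K$ has degree at most $4m$ and $\|K\|_2\le\binom{D+m}m$. So Lemma 2 provides $F_0$ and $F_1$, and with high probability both satisfy A1 and A2. The second group is active in every component of $F_0$, but inactive in one component of $F_1$.

Put
$$\kappa_i=\|x_i\|/\sqrt D,\qquad w=20b\kappa_1,\qquad\zeta=V^{\mathrm T}x_1/\|x_1\|,\qquad\mathcal X=\{x:\kappa_1,\kappa_2\in[1/2,2]\}.$$
For each fixed $x$, the variable $\zeta$ is standard normal. Expand
$$f_v=f(y-w\zeta)=\sum_kc_k(x,y)h_k(\zeta).$$
With $\omega=wt$, the Fourier transform of $c_k$ in $y$ is $\hat c_k=\varphi(t)e^{-\omega^2/2}(i\omega)^k/\sqrt{k!}$. On $\mathcal X$ we have $w\le240\Delta$ and $f(y-w\zeta)\le f(y)e^{C|\zeta|}$. Hence, on $\mathcal X$,

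$$\Big(\sum_kc_k^2\Big)^{1/2}\le Cf(y),\qquad\int c_k\,dy=\mathbf 1_{\{k=0\}},\qquad\int|c_k|\,dy\le\frac{C\Delta^2}{\sigma^2}\quad(k\ge2).\tag{9}$$

By (7) and (8),

$$E_{V'}[Kf_{SV'}]=\sum_{k\le m}(c_k-d_k)h_k(\zeta),\qquad\hat d_k=\hat c_k\,R_m(\rho\omega^2/2),\tag{10}$$

where $\rho=\kappa_2^2/(400\kappa_1^2)$. On $\mathcal X$ we have $\rho\le1/25$. Insert the integral (8), and factor out $\omega^2\varphi(t)$ and $\omega^{k+2m}e^{-\omega^2/2}$. For $k\le m$ and $x\in\mathcal X$ this gives

$$\int|d_k|\,dy\le\frac{4w^2}{\sigma^2}\,50^{-m}\sqrt{\frac{(k+2m)!}{k!\,m!\,m!}}\le\frac{C\Delta^2}{\sigma^2}e^{-2m},\tag{11}$$

since the multinomial coefficient is at most $3^{3m}$.

*Step 2: a contaminated law.* With $n$ and $e_k$ from Lemma 3, define
$$\psi=f(y-w\zeta)-\sum_{k\le m}c_kh_k(\zeta)-\sum_{m<k\le n}c_ke_k(\zeta),$$
$$\tilde F=F_0+\pi\psi\,\mathbf 1_{\mathcal A},\qquad\mathcal A=\{x\in\mathcal X,\ \zeta^2\le\lambda L\}.$$
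As a function of $\zeta$, $\psi$ is orthogonal to $h_0,\dots,h_n$. By (9), $\int\psi\,dy=0$. So $\tilde F$ is a conditional density provided that it is nonnegative.

Mehler's formula states that $\sum_ks^kh_k(\zeta)^2=(1-s^2)^{-1/2}e^{s\zeta^2/(1+s)}$. With $s=\lambda^{-2}$ it gives, on $\mathcal A$,
$$\sum_{k\le m}h_k(\zeta)^2\le2\lambda^{2m}e^{L/\lambda}\le e^L.$$
By (9) and Lemma 3, it follows that $\pi\psi\ge-CL^3\pi^{1/2}f(y)$ on $\mathcal A$.

Since $D^2/g_0\to0$, we have $g_0^{-1}\sum_jV_jV_j^{\mathrm T}\preceq2I$ with high probability. Jensen's inequality then gives, for all $x\in\mathcal X$,
$$F_0\ge f(y)\exp\Big(-\frac{\sqrt2}{\sigma g_0}\sum_j|x^{\mathrm T}SV_j|\Big)\ge cf(y).$$
Thus $\tilde F\ge0$.

*Step 3: the amount of contamination.* By (10),
$$f_v-E_{V'}[Kf_{SV'}]-\psi=\sum_{k\le m}d_kh_k(\zeta)+\sum_{m<k\le n}c_ke_k(\zeta).$$
On $\mathcal A$ we bound this by (9), (11) and Lemma 3. Off $\mathcal A$ we use
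$$\int\big|f_v-E_{V'}[Kf_{SV'}]\big|\,dy\le1+E_{V'}|K|,\qquad P_{x,V}(\mathcal A^c)\le3e^{-\lambda L/2},$$
and the Cauchy–Schwarz inequality. Together these give
$$E_V\big\|\tilde F-F_0-\pi(f_v-E_{V'}[Kf_{SV'}])\big\|_{L^1}\le C\varepsilon_*L^2e^{-m}+\pi^2.$$
By Markov's inequality, (6) and (2), with high probability
$$\|\tilde F-F_1\|_{L^1}\le C\varepsilon_*L^3\pi^{2\delta}+2\pi^{7/5}\le\varepsilon.$$
So $\tilde F$, with $x\sim N(0,I_p)$, is an admissible contamination of $F_1$.

*Step 4: queries.* Fix $|\chi|\le1$, and put $Q_x(\zeta)=\mathbf 1_{\mathcal X}(x)\,\pi\int\chi\psi\,dy$. By (9) and Lemma 3, $\|Q_x\|_2\le CL^3\pi^{1/2}\le1$. Its Hermite coefficients $Q_{x,k}$ vanish for $k\le n$.

Let $x'$ be an independent copy of $x$, and let $\varrho$ be the cosine of the angle between $x_1$ and $x_1'$. For $k\ge2$ we have $E|\varrho|^k=E|\zeta|^k/E\|x_1\|^k\le(k/D)^{k/2}$. Therefore
$$E_V\big(E_xQ_x(\zeta)\big)^2=E_{x,x'}\sum_{k>n}Q_{x,k}Q_{x',k}\,\varrho^k\le\Big(\frac{n+1}D\Big)^{(n+1)/2}\le e^{-\lambda L/800}.$$
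The last step uses $(n+1)/D\le e^{-\lambda^2/40}$ and $n+1\ge L/(10\lambda)$. The restriction to $\zeta^2\le\lambda L$ changes $E_xQ_x$ by at most $2e^{-\lambda L/4}$ in mean absolute value. Hence

$$E_V\Big|E_x\int\chi\,(\tilde F-F_0)\,dy\Big|\le2e^{-\lambda L/1600}.\tag{12}$$

Let $\tau=e^{-\lambda L/4000}$, and consider an algorithm with tolerance at least $\tau$ and at most $1/\tau$ queries. Run it on $F_0$ with exact answers. Its queries are independent of $V$. By (12), all these answers are also valid for $\tilde F$, except with probability $2\tau^{-2}e^{-\lambda L/1600}\to0$.

Let the oracle for $\tilde F$ return the answer for $F_0$ whenever that answer is valid. With the same random choices, the two runs then give the same output with high probability. But the correct outputs differ, so success probability $2/3$ would force the runs to differ with probability at least $1/3-o(1)$. Since $\lambda\ge(3\delta)^{-1/2}$, the theorem follows. ∎

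By Theorem 1, the problems in Theorem 2 can be solved from $\pi^{-4}$ observations, for every $\delta$ in (2). The obstruction is therefore computational.

## 5. An Algorithm below the Threshold

Polynomial statistics of high degree are sensitive to outliers. The statistic (4) is bounded, but it cannot be evaluated at all $\xi$. We use polynomials of low degree to build a manageable space that almost contains (4) at the nearby slopes.

### 5.1. Robust Means and Random Contraction

For any $M$ we can write $x=M^{-1/2}\sum_{l\le M}z_l$, where the $z_l$ are independent standard Gaussian vectors under (1). It suffices to take $z_l=x/\sqrt M+w_l-\bar w$ with fresh standard Gaussian $w_l$. Expectations in this section refer to the uncontaminated model.

**Lemma 4.** *Let $\Psi$ be a vector of $H$ real orthonormal polynomials in $(z_l)$ of degree at most $d$, including the constant $1$. Let $|\chi(x,y)|\le1$, $\mu=E[\chi\Psi]$, and let $k\ge2$ be an integer. One can compute $\hat\mu$ such that, with probability $1-\alpha$:*

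1) *if $\chi$ is real, then $\|\hat\mu-\mu\|\le7(2k)^{d/2}\varepsilon^{1-1/(2k)}$;*

2) *if $k=2$, then $\|\hat\mu\|\le2$, and for all complex $a$ with $\|a\|\le1$,*
$$|a^{\mathrm T}(\hat\mu-\mu)|\le11\varepsilon+2\big\||a^{\mathrm T}\Psi|^2-1\big\|_2.$$

*The sample size and time are polynomial in $H^k$, $(4k)^{kd}$, $1/\varepsilon$, $1/\alpha$ and the cost of evaluating $\Psi$.*

**Proof.** Couple the $n$ observations with an uncontaminated sample. Let $\Gamma$ be the second moment matrix of $\Psi^{\otimes k}$, and estimate it by $\hat\Gamma$ from simulated Gaussian data. By (3) and Chebyshev's inequality, the following hold together with probability $1-\alpha$:

- At most $2\varepsilon n$ observations differ between the two samples.
- Both $\hat\Gamma$ and the uncontaminated sample version of $\Gamma$ are within $\varepsilon^2/3$ of $\Gamma$ in operator norm.
- The uncontaminated sample mean of $\chi\Psi$ is within $\varepsilon$ of $\mu$.

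By semidefinite programming, find $w_i\in[0,1]$ with $\sum_iw_i\ge(1-2\varepsilon)n$ and
$$n^{-1}\sum_iw_i\,\Psi_i^{\otimes k}(\Psi_i^{\otimes k})^{\mathrm T}\preceq\hat\Gamma+\tfrac23\varepsilon^2I.$$
The indicator of the unchanged observations is feasible. Put $\hat\mu=n^{-1}\sum_iw_i\chi_i\Psi_i$.

The weighted sample and the uncontaminated sample both have moment matrix at most $\Gamma+\varepsilon^2I$. The former is obtained from the latter by adding weight at most $2\varepsilon$ and removing weight at most $4\varepsilon$.

Let $P=a^{\mathrm T}\Psi$. For a real unit vector $a$, the mean of $P^{2k}$ in either sample is at most $2(2k)^{kd}$. Hölder's inequality on the added and removed parts gives 1).

For 2), put $Q=|P|^2-1$. It is a linear form in $\Psi^{\otimes2}$ with coefficient norm at most $2$. So the mean of $|Q|$ in either sample is at most $\|Q\|_2+2\varepsilon$. Applying $|P|\le1+|Q|$ to the added and removed parts gives the displayed bound. Finally, the weighted mean of $|P|^2$ is at most $1+\varepsilon^2$, so $\|\hat\mu\|\le2$. ∎

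**Lemma 5.** *Let $T$ be a real $n$-linear form of Frobenius norm at most $1$, and let $u$ be a unit vector with $T(u,\dots,u)^2\ge e^{-n/128}$. Leave one uniformly chosen argument of $T$ free, and insert independent standard Gaussian vectors in the others. Call the resulting vector $Y$. With probability at least $e^{-14n}$, one of $\pm Y/\|Y\|$ is within $1/4$ of $u$.*

**Proof.** Put $a=1/128$. For $J\subset\{1,\dots,n\}$, let $t_J$ be the squared norm of the part of $T$ that is orthogonal to $u$ in the arguments in $J$ and parallel to $u$ in the others. Then $Z=\sum_J3^{-|J|}t_J\ge e^{-an}$. Under the probabilities $3^{-|J|}t_J/Z$, the mean of $3^{|J|}$ is at most $e^{an}$. By Jensen's inequality, the mean $s$ of $|J|/n$ is at most $a$.

Change the law of the inserted vectors so that their components along $u$ are uniform on $[-3,3]$, with variance $3$. Write $E'$ for the new expectation, and $Y^\perp$ for the part of $Y$ orthogonal to $u$. By orthogonality,
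$$E'(u^{\mathrm T}Y)^2=3^{n-1}Z(1-s),\qquad E'\|Y^\perp\|^2=3^nZs.$$
Thus $E'[8a(u^{\mathrm T}Y)^2-\|Y^\perp\|^2]\ge a3^nZ\ge a$.

Let $\mathcal E=\{\|Y^\perp\|<|u^{\mathrm T}Y|/4\}$ be the event that this integrand is positive. The likelihood ratio is at most $38^n$, and $\|u^{\mathrm T}Y\|_4^2\le3^n$ by (3). Hence $a\le8a\cdot114^nP(\mathcal E)^{1/2}$, which gives $P(\mathcal E)\ge e^{-14n}$. ∎

### 5.2. Halving the Distance

**Lemma 6.** *Assume A1, A3 and (2). Given $\xi$, $r\ge\Delta/\sqrt L$ and $\alpha\le1/2$, one can compute at most $\pi^{-C}\log(1/\alpha)$ points such that, with probability $1-\alpha$, every slope within $r$ of $\xi$ is within $r/2$ of one of them. The sample size and time are at most $\alpha^{-C}(p/\pi)^{C\delta^{-1}\log(1/\delta)}$.*

**Proof.** Put $\theta=\varepsilon_*/L^2$ and $\Lambda=\pi^{-\delta/2}\ge L^{C_0/2}$. Then
$$\theta\ge\pi^{3/2},\qquad\pi^2\le\varepsilon\le\theta/\Lambda,\qquad\pi_j\varphi_j(t)\ge\theta\quad\text{for }|t|\le64L/\Delta.$$
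All frequencies used below lie in this range. Set
$$k=\lceil8/\delta\rceil,\qquad q=\Big\lfloor\frac{\log\Lambda}{4\log(2ke^3)}\Big\rfloor\ge1,\qquad N=\lceil e^{20}L\rceil,\qquad R=\Big\lceil\frac{40N}{\log\Lambda}\Big\rceil.$$

Write $a_j=(\beta_j-\xi)/r$. We include $\xi$ in the output, so it suffices to treat a target slope with $1/2\le\|a_j\|\le1$. Let $u=a_j/\|a_j\|$. The computations do not depend on the target. Each use of Lemma 4 has fresh data and failure probability $\alpha/(2q+2)$.

*Step 1: tensors of order at most $q$.* Split $x$ into $2q$ vectors and take $t=\sqrt{2q}/r$. Starting from $W_0=1$, we construct matrices $W_i$ with orthonormal rows, acting on $(\mathbb R^p)^{\otimes i}$. Given $W_{i-1}$, let
$$\Phi=W_{i-1}(z_1\otimes\cdots\otimes z_{i-1})\otimes z_i,$$
and define $\Phi'$ likewise from $z_{q+1},\dots,z_{q+i}$. Gaussian integration gives
$$M_i:=(-1)^iE\big[\cos(t(y-x^{\mathrm T}\xi))\,\Phi\Phi'^{\mathrm T}\big]=\sum_l\pi_l\varphi_l(t)e^{-q\|a_l\|^2}v_lv_l^{\mathrm T},$$
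where $v_l=(W_{i-1}a_l^{\otimes(i-1)})\otimes a_l$. So $M_i$ is positive semidefinite, with trace at most $1$.

The entries of $\Phi\Phi'^{\mathrm T}$ are orthonormal. Lemma 4 therefore gives a symmetric estimate of $M_i$ with error at most $\eta=7(2k)^q\varepsilon^{1-1/(2k)}$. Let the rows of $A_i$ be its eigenvectors with eigenvalue greater than $2\eta$. There are at most $1/\eta\le\pi^{-2}$ of them; otherwise the estimate has failed and we stop. Let the rows of $A_i^\perp$ be the remaining eigenvectors. Define
$$W_i=A_i(W_{i-1}\otimes I),\qquad E_i=A_i^\perp(W_{i-1}\otimes I).$$
We store only $A_i$ and $A_i^\perp$. Since $A_i^\perp M_iA_i^{\perp\mathrm T}\preceq3\eta I$, the target's term in $M_i$ shows that

$$\|E_iu^{\otimes i}\|^2\le3\eta e^{3q}/\theta\le21\Lambda^{-1/2}.\tag{13}$$

Here we used $(2ke^3)^q\le\Lambda^{1/4}$ and $\varepsilon^{-1/(2k)}\le\Lambda^{1/4}$.

*Step 2: tensors of order at most $N$.* The error in (13) is too large for our purpose. We reduce it by restarting the construction after each error. For $i\le q$, the identity on $(\mathbb R^p)^{\otimes i}$ is the following sum of mutually orthogonal projections:
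$$W_i^{\mathrm T}W_i+\sum_{l\le i}E_l^{\mathrm T}E_l\otimes I^{\otimes(i-l)}.$$
For $n\le N$, apply this to the first $\min(q,n)$ factors of $(\mathbb R^p)^{\otimes n}$. In each term, repeat on the factors not yet used. This splits the space orthogonally into row spaces of Kronecker products. Each block of a product is an $E_l$ or $W_q$, except that the last may be a shorter $W_i$.

Stack the products with fewer than $R$ blocks of type $E$ into a matrix $U_n$. It has orthonormal rows. A product is determined by the end positions of its $E$ blocks, so the number of rows is at most
$$(N+1)^R(p/\pi^2)^{R+N/q+1}\le(p/\pi)^{C\delta^{-1}\log(1/\delta)}.$$

Group the omitted products by their initial part, up to and including the $R$th block of type $E$. There are at most $N^R$ classes. By (13),

$$1-\|U_nu^{\otimes n}\|^2\le(21N\Lambda^{-1/2})^R\le\Lambda^{-R/4}\le e^{-10N}.\tag{14}$$

*Step 3: a nearly bounded polynomial.* Now split $x$ into $M=\lceil N^2e^{10N}\rceil$ vectors, and put
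$$S_n=\binom Mn^{-1/2}\sum_{l_1<\dots<l_n}z_{l_1}\otimes\cdots\otimes z_{l_n},\qquad\Psi=(U_nS_n)_{0\le n\le N}.$$
The entries of $\Psi$ are orthonormal. Each product in $U_n$ acts on one tensor factor at a time. So $\Psi$ can be evaluated within the stated time, by updating the partial sums of each order for $l=1,\dots,M$.

Take $t=64\sqrt L/r$ and $\chi=e^{it(y-x^{\mathrm T}\xi)}$. Let $\hat\mu=(\hat\mu_n)$ be given by Lemma 4 with moment parameter $2$.

For the analysis, put $s=t^2r^2\|a_j\|^2\in[1024L,4096L]$ and $\Omega=e^{-i\sqrt s\,u^{\mathrm T}x}$. Then
$$E[\Omega S_n]=(-i)^nb_nu^{\otimes n},\qquad b_n^2=e^{-s}\frac{s^n}{n!}\prod_{l<n}\Big(1-\frac lM\Big).$$
Let $P$ be the orthogonal projection of $\Omega$ onto the span of $\Psi$. By (14),
$$\|\Omega-P\|_2^2\le(es/N)^N+N^2/M+e^{-10N}\le3e^{-10N}.$$
Since $|\Omega|=1$, the second inequality in (3) gives
$$\big\||P|^2-1\big\|_2\le9^N\cdot2\|\Omega-P\|_2\le\varepsilon.$$
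Moreover, $E[\chi\Omega]=H_t(\beta_j)\ge\theta$ by (4). Part 2) of Lemma 4 now yields

$$\Big|\sum_{n\le N}(-i)^nb_n\,\hat\mu_n^{\mathrm T}U_nu^{\otimes n}\Big|\ge\theta-14\varepsilon\ge\theta/2.\tag{15}$$

*Step 4: extraction.* The terms with $n<s/2$ contribute at most $2e^{-s/16}\le\theta/4$ to (15). This follows from $\|\hat\mu\|\le2$, the Cauchy–Schwarz inequality and the Poisson tail bound. So for some $512L\le n\le N$, the real or imaginary part $T$ of $U_n^{\mathrm T}\hat\mu_n/2$ satisfies
$$\|T\|_F\le1,\qquad|T(u,\dots,u)|\ge\frac{\theta}{16(N+1)}\ge\pi^2.$$
Thus $T(u,\dots,u)^2\ge e^{-n/128}$.

For each $n$ and both parts, repeat the contraction of Lemma 5 $\lceil e^{14N}\log(2/(\pi\alpha))\rceil$ times. Output the points $\xi\pm\frac34rY/\|Y\|$ with $Y\ne0$. A successful draw gives a point within $r/4+3r/16<r/2$ of the target. A union bound over at most $1/\pi$ targets finishes the proof. ∎

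### 5.3. Recovery and Running Time

**Theorem 3.** *Assume A1–A3 and (2), with $\delta$ known. There is an algorithm that finds a $\Delta$-cover, and hence solves the selection problem, with probability $0.9$. Its sample size and running time, apart from the final thresholding of each group, are at most*
$$\Big(\frac{p\log(3B/\Delta)}{\pi}\Big)^{C\delta^{-1}\log(1/\delta)}.$$

**Proof.** Put $\gamma=\sqrt\delta/2$, and let $J$ be the least integer with $2^{-J}\le\gamma/6$. Start with the list $\{0\}$ and the least radius $r\ge B$ of the form $2^l\Delta$ with $l\ge1$.

Suppose that every slope is within $r$ of the list. Apply Lemma 6 to all listed points, $J$ times in succession, halving the radius each time. Every slope is then within $\gamma r/6$ of the enlarged list. Apply Lemma 1 with $\rho=r/6$, which is allowed because $\pi^{\delta/2}\le1/140$. At most $g$ points remain. Each is within $r/6$ of a slope, and every slope is within $r/2$ of one of them.

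Replace $r$ by $r/2$ and repeat. The round with $r=2\Delta$ produces a $\Delta$-cover. All radii used in Lemma 6 are at least $\gamma\Delta/3\ge\Delta/\sqrt L$.

Let $Z=p\log(3B/\Delta)/\pi$. Give each call fresh data and failure probability $\alpha=Z^{-C'J}$. Since $\log(1/\alpha)\le Z$ for small $\pi$, there are at most $Z^{CJ}$ calls, with $C$ independent of $C'$. A large $C'$ makes the total failure probability at most $0.1$. The cost follows from Lemma 6 and $J\le C\log(1/\delta)$. ∎

## 6. Conclusion

Under A1–A3, group selection in Laplace mixture regression tolerates contamination of order $\varepsilon_*$ and no more. At contamination $\varepsilon_*\pi^\delta$, polynomial time suffices for each fixed $\delta>0$, while no polynomial SQ algorithm exists if $\delta\to0$. At $\varepsilon=\varepsilon_*/L^{C_0}$, the problems of Theorem 2 have SQ cost at least $\exp(cL^{3/2}/\sqrt{\log L})$, and they can be solved in time $\exp(CL^2)$.

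The exponents $\delta^{-1/2}$ and $\delta^{-1}\log(1/\delta)$ do not match, and the constants in the algorithm are too large for practical use. The computational lower bound covers SQ algorithms only. It also uses outliers that replace responses, so we do not know whether the barrier persists when outliers can only be added. Our upper bounds do not cover component intercepts or non-Gaussian covariates.

## References

[1] Quandt, R.E. (1972) A New Approach to Estimating Switching Regressions. *Journal of the American Statistical Association*, **67**, 306-310.

[2] Khalili, A. and Chen, J.H. (2007) Variable Selection in Finite Mixture of Regression Models. *Journal of the American Statistical Association*, **102**, 1025-1038.

[3] Song, W.X., Yao, W.X. and Xing, Y.R. (2014) Robust Mixture Regression Model Fitting by Laplace Distribution. *Computational Statistics and Data Analysis*, **71**, 128-137.

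[4] Wang, J.T. and Ye, W.Z. (2020) Adaptive Sparse Group Variable Selection for a Robust Mixture Regression Model Based on Laplace Distribution. *Advances in Pure Mathematics*, **10**, 39-55.

[5] Chen, S., Li, J. and Song, Z. (2020) Learning Mixtures of Linear Regressions in Subexponential Time via Fourier Moments. *STOC*. arXiv:1912.07629.

[6] Diakonikolas, I. and Kane, D.M. (2020) Small Covers for Near-Zero Sets of Polynomials and Learning Latent Variable Models. *FOCS*. arXiv:2012.07774.

[7] Diakonikolas, I. and Kane, D.M. (2025) Implicit High-Order Moment Tensor Estimation and Learning Latent Variable Models. *FOCS*. arXiv:2411.15669.

[8] Cao, Y., Qi, H. and Wang, H. (2027) Learning Mixtures of Linear Regressions in Polynomial Time. arXiv:2612.50967.

[9] Kalavasis, A., Kothari, P.K., Li, S. and Zampetakis, M. (2026) Learning Mixture Models via Efficient High-Dimensional Sparse Fourier Transforms. arXiv:2601.05157.

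[10] Karmalkar, S., Klivans, A. and Kothari, P.K. (2019) List-Decodable Linear Regression. *NeurIPS*.

[11] Diakonikolas, I., Kane, D.M., Pensia, A., Pittas, T. and Stewart, A. (2021) Statistical Query Lower Bounds for List-Decodable Linear Regression. *NeurIPS*. arXiv:2106.09689.

[12] Diakonikolas, I., Kane, D.M. and Stewart, A. (2017) Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures. *FOCS*.

[13] Liu, A. and Li, J. (2022) Clustering Mixtures with Almost Optimal Separation in Polynomial Time. *STOC*.

[14] Kothari, P.K., Steinhardt, J. and Steurer, D. (2018) Robust Moment Estimation and Improved Clustering via Sum of Squares. *STOC*.

[15] Klivans, A., Stavropoulos, K., Tian, K. and Vasilyan, A. (2025) The Power of Iterative Filtering for Supervised Learning with (Heavy) Contamination. *NeurIPS*.

[16] Diakonikolas, I., Diakonikolas, J., Wang, P. and Zarifis, N. (2026) Learning Positive Linear Combinations of ReLUs in Fully Polynomial Time. arXiv:2610.32940.

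[17] Kearns, M. (1998) Efficient Noise-Tolerant Learning from Statistical Queries. *Journal of the ACM*, **45**, 983-1006.

[18] Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.
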